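\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{frontmatter}

\title{Exchanging Brownian Motions for Regimes in Conditional Mean-Field Type Linear Quadratic Control: A Quadratic Lower Bound for Affine Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how Brownian motions and regimes can be exchanged in a conditional mean-field type linear quadratic problem. Guo, Wang and Wang merge the $d$ regimes of a Riccati system into one by adding $d-1$ Brownian motions. We show that the opposite exchange is also possible and that its price is quadratic. Reductions are understood as exact affine embeddings of Riccati systems, with no limit on the state dimension. Consider problems with constant coefficients, $N$ Brownian motions, $d$ regimes, positive transition rates and no control in the diffusion, and put $M=N+d-1$. For $1\le q<N$, every such problem embeds into one with $q$ Brownian motions and $1+\lceil M(M-q)/q\rceil$ regimes. In the worst case, this number is optimal for $d\le2$, and optimal up to an additive term $\lceil d(d-2)/q\rceil$ for $d\ge3$. In particular, for $d=1$, replacing $N$ Brownian motions by one takes exactly $N^2-N+1$ regimes in the worst case. The lower bound allows the new problem to have time-dependent coefficients, indefinite weights, control-dependent noise and conditional mean-field terms. We also treat problems in which the control enters some of the noises. In the worst case, no number of regimes can replace those noises.
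\end{abstract}

\end{frontmatter}

\section{Introduction}

A stochastic linear quadratic (LQ) problem is governed by its Riccati equation, which determines the optimal feedback and the optimal cost \cite{Wonham}. This remains true for many problems with indefinite weights \cite{CLZ}. A useful way to solve a new Riccati equation is to transform it into one that is already understood. The equivalent cost functional method of Yu \cite{Yu}, for instance, shifts the unknown so that indefinite weights become definite.

A regime-switching diffusion has two sources of randomness, an $N$-dimensional Brownian motion and a Markov chain with $d$ states. Its LQ problem leads to $d$ coupled Riccati equations \cite{ZLX}. Much of the theory is written for $N=1$, including the conditional mean-field results of Mei et al.\ \cite{MWY} and the relaxed compensator method of Li et al.\ \cite{LWZ}. Guo et al.\ \cite{GWW} allowed arbitrary $N$ and $d$, together with conditional mean-field terms and indefinite weights. Their analysis uses two affine transformations. One is a regime-dependent shift. The other places the $d$ unknown matrices on a block diagonal, which yields a Riccati equation with one regime and $N+d-1$ Brownian motions. Wu et al.\ \cite{WLXZ} call this second device dimension expansion and trace it to work of Moon and to earlier work of their own.

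This paper asks how far such reductions can be taken. Dimension expansion increases the number of Brownian motions. Can that number be decreased instead, and how many regimes does this take? The obstacle is that the state does not jump when the regime changes. We show that the exchange can nevertheless be made exactly, and we determine its cost.

The question differs from those in the existing literature on reduction. Realization theory for jump-Markov systems \cite{PV} minimizes the state dimension, which is unrestricted here. Mode reduction \cite{DBO} and the classical replacement of Brownian motion by fast switching \cite{Kac} are approximations, whereas our reductions are exact. We know of no earlier bound on the number of regimes needed to replace a Brownian motion in a Riccati system. Two of our tools come from other fields. Copying the state in order to fit a smaller set of noises is analogous to state splitting in constrained coding \cite{MRS}. Passing from subspaces to sets through leading coordinates is a standard device, used for dimension expanders by Dvir and Shpilka \cite{DS}.

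Our results concern problems with constant coefficients and positive transition rates. Suppose that the control enters only $c$ of the $N$ noises, and put $M=N-c+d-1$.
\begin{itemize}
\item For $1\le q<N-c$, we embed every such problem into one with $c+q$ Brownian motions and $1+\lceil M(M-q)/q\rceil$ regimes. The construction preserves the solvability criterion of \cite{GWW} and the optimal cost.
\item We prove a worst-case lower bound for all affine embeddings, in every state dimension. It matches the construction for $d\le2$. For $d\ge3$, a gap of at most $\lceil d(d-2)/q\rceil$ regimes remains, independently of $N$.
\item We show that no bounded number of regimes suffices to reduce the number of Brownian motions from $N$ to $c$ or fewer. Moreover, the sum of the numbers of Brownian motions and regimes cannot be decreased in general.
\end{itemize}

Section~\ref{sec:form} defines the problem and the reductions. Section~\ref{sec:upper} gives the construction, and Section~\ref{sec:lower} gives the lower bound. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:con} lists what remains open. The longer proofs are collected in the appendices.

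\section{Problem Formulation}\label{sec:form}

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices. For $P\in\mathbb S^n$, write $\langle x,y\rangle_P=x^\top Py$ and $|x|_P^2=x^\top Px$. Put $s^+=\max\{s,0\}$.

Fix $T>0$. Let $W$ be an $N$-dimensional Brownian motion, and let $\theta$ be an independent Markov chain on $\mathbb D=\{1,\dots,d\}$ with generator $\Lambda=(\lambda^{\ell j})$ and initial state $\ell_0$. A bar denotes conditional expectation given the history of $\theta$. The state equation is
\[
\begin{aligned}
\mathrm dX={}&\bigl[A_\theta(X-\bar X)+\widetilde A_\theta\bar X+B_\theta(u-\bar u)+\widetilde B_\theta\bar u\bigr]\mathrm dt\\
&+\sum_{i=1}^N\bigl[C^i_\theta(X-\bar X)+\widetilde C^i_\theta\bar X+D^i_\theta(u-\bar u)+\widetilde D^i_\theta\bar u\bigr]\mathrm dW^i,\qquad X_0=x\in\mathbb R^n,
\end{aligned}
\]
and the cost is
\[
J(u)=\frac12\mathbb E\Bigl\{\int_0^T\bigl[f_\theta(X-\bar X,u-\bar u)+\widetilde f_\theta(\bar X,\bar u)\bigr]\mathrm dt+|X_T-\bar X_T|^2_{G_{\theta_T}}+|\bar X_T|^2_{\widetilde G_{\theta_T}}\Bigr\}.
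\]
Here $f_\ell,\widetilde f_\ell$ are quadratic forms on $\mathbb R^n\times\mathbb R^m$, and $G_\ell,\widetilde G_\ell\in\mathbb S^n$. In each regime, the coefficients are bounded, measurable, deterministic functions of time. No sign condition is imposed.

\medskip
\noindent\textbf{Problem CMF.} Minimize $J(u)$ over square-integrable, progressively measurable controls $u$.
\medskip

This is the problem of \cite{GWW} without the inhomogeneous terms, which do not enter the Riccati equations. It satisfies condition $\mathbf{(PD)}$ if $f_\ell,\widetilde f_\ell,G_\ell,\widetilde G_\ell$ are positive semidefinite and $f_\ell(0,\cdot),\widetilde f_\ell(0,\cdot)$ are uniformly positive definite.

For $\Psi=(\Phi_\ell,\Pi_\ell)_{\ell\in\mathbb D}\in(\mathbb S^n)^{2d}$, define
\begin{equation}\label{eq:H}
\begin{aligned}
\mathcal H_\ell(x,u;\Psi)&=2\langle x,A_\ell x+B_\ell u\rangle_{\Phi_\ell}+\sum_{i=1}^N|C^i_\ell x+D^i_\ell u|^2_{\Phi_\ell}+\sum_{j=1}^d\lambda^{\ell j}|x|^2_{\Phi_j}+f_\ell(x,u),\\
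\widetilde{\mathcal H}_\ell(x,u;\Psi)&=2\langle x,\widetilde A_\ell x+\widetilde B_\ell u\rangle_{\Pi_\ell}+\sum_{i=1}^N|\widetilde C^i_\ell x+\widetilde D^i_\ell u|^2_{\Phi_\ell}+\sum_{j=1}^d\lambda^{\ell j}|x|^2_{\Pi_j}+\widetilde f_\ell(x,u).
\end{aligned}
\end{equation}
Let $\mathcal O_t$ be the set of $\Psi$ for which the control blocks of these $2d$ quadratic forms are positive definite at time $t$. For $\Psi\in\mathcal O_t$, minimizing over $u$ gives $2d$ quadratic forms in $x$. Denote the family of their matrices by $\mathcal R_t(\Psi)$. The two sets of Riccati equations in \cite{GWW} are
\begin{equation}\label{eq:Ric}
-\dot\Psi_t=\mathcal R_t(\Psi_t),\qquad \Psi_T=(G_\ell,\widetilde G_\ell)_{\ell\in\mathbb D}.
\end{equation}

Call the problem \emph{strongly solvable} if \eqref{eq:Ric} has a solution on $[0,T]$ with uniformly positive definite control blocks. By \cite[Theorem 4.1 and Lemma 4.3]{GWW}, this holds exactly when one of the equivalent cost functionals constructed there satisfies $\mathbf{(PD)}$. The optimal control is then unique, and the optimal cost is $\frac12|x|^2_{\Pi_{\ell_0}(0)}$.

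We compare a given problem, the \emph{source}, with a second Problem CMF, the \emph{target}. Quantities belonging to the target carry primes, except that its generator is written $(\mu^{kh})$. Its dimensions $n'$ and $m'$ are arbitrary.

\begin{Definition}\label{def:emb}
An \emph{embedding} of the source into the target is a family of injective affine maps $\iota_t:(\mathbb S^n)^{2d}\to(\mathbb S^{n'})^{2d'}$, with coefficients absolutely continuous in $t$, that has the following property. For almost every $t$, and every $\Psi\in\mathcal O_t$ with positive definite components, we have $\iota_t(\Psi)\in\mathcal O'_t$ and
\begin{equation}\label{eq:emb}
\partial_t\iota_t(\Psi)+\mathcal R'_t(\iota_t(\Psi))=\iota^0_t(\mathcal R_t(\Psi)),
\end{equation}
where $\iota_t^0$ is the linear part of $\iota_t$.
\end{Definition}

Identity \eqref{eq:emb} says that $\iota$ carries solutions of the source Riccati system to solutions of the target system. The shift in \cite[Lemma 4.2]{GWW} is an embedding. The block-diagonal map in \cite[Appendix B]{GWW} has the same property for the equations for $\Phi$ alone.

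Fix $c\in\{0,\dots,N\}$. The next assumption applies to the source only.
\begin{enumerate}[label=$\mathbf{(A\arabic*)}$,leftmargin=3em]
\item\label{A1} The coefficients do not depend on time, $\lambda^{\ell j}>0$ for $\ell\ne j$, and $D^i_\ell=\widetilde D^i_\ell=0$ for $i>c$.
\end{enumerate}
Throughout, we write
\[
N_0=N-c,\qquad q=N'-c,\qquad M=N_0+d-1 .
\]

\section{Construction of the Embedding}\label{sec:upper}

We first show that regimes can replace noises that the control does not enter.

\begin{Theorem}\label{th:upper}
Let the source satisfy \ref{A1}. Suppose that $c<N'<N$ and
\begin{equation}\label{eq:cond}
q(d'-1)\ge M(M-q).
\end{equation}
Then there are a target with constant coefficients, $N'$ Brownian motions, $d'$ regimes and state dimension $nd(M+d'-1)$, and a time-independent linear embedding into it. If the source satisfies $\mathbf{(PD)}$, so does the target. The target is strongly solvable if and only if the source is. In that case, for each $(x,\ell_0)$, the target has an explicit initial condition with the same optimal cost.
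\end{Theorem}
\begin{proof}
See \ref{app:upper}.
\end{proof}

The target carries $d'-1$ copies of the expanded state that obtain their It\^o terms from the switching, and $M$ further copies that obtain them from Brownian motions. The coordinates defining the copies depend on the regime. Thus the copies jump although the state does not.

\begin{Remark}
Condition \eqref{eq:cond} reads $M^2\le qM+q(d'-1)$. The positive root of $z^2=qz+q(d'-1)$ is the growth rate of words in $q$ noise letters and $d'-1$ switching letters in which no two switching letters are adjacent. This suggests the reason for the quadratic cost: since the state is continuous, two consecutive switches act as one. The proofs do not use this interpretation.
\end{Remark}

\section{Lower Bound on the Number of Regimes}\label{sec:lower}

Fix $N$, $c$, a generator $\Lambda$ with positive transition rates, and an integer $p\ge1$. We construct a source that is hard for all targets with at most $p$ regimes.

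Suppose that $N_0\ge1$. Call the pairs $(\ell,i)$ with $\ell\in\mathbb D$ and $c<i\le N$ \emph{letters}, and identify them with the elements of $\mathbb Z_{N_0d}$. Let $\mathbb G=(\mathbb Z_{N_0d})^{p+1}\times\mathbb Z_{p+1}$. An element of $\mathbb G$ is a circular array with one marked position. A letter acts on $\mathbb G$ by adding its value to the marked entry and then advancing the mark. This defines a permutation $\tau_{\ell,i}$ of $\mathbb G$. Moreover,
\begin{equation}\label{eq:free}
\text{distinct words of length at most $p$ send any given $g\in\mathbb G$ to distinct elements.}
\end{equation}
Indeed, the new mark determines the length of the word, and the new entries determine its letters. If $N_0=0$, let $\mathbb G$ be a single point.

Index the coordinates of $\mathbb R^n$ by $\mathbb G$, and let $C^i_\ell$ be the matrix that sends the $g$th unit vector to the $(\tau_{\ell,i}g)$th. With control $u=(u^0,\dots,u^c)\in(\mathbb R^n)^{c+1}$, consider
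\begin{equation}\label{eq:hard}
\begin{gathered}
\mathrm dX=u^0\,\mathrm dt+\sum_{i=1}^cu^i\,\mathrm dW^i+\sum_{i=c+1}^NC^i_\theta X\,\mathrm dW^i,\\
f_\ell(x,u)=\widetilde f_\ell(x,u)=|u^0|^2+\sum_{i=1}^c\frac1i|x+iu^i|^2,\qquad G_\ell=\widetilde G_\ell=I.
\end{gathered}
\end{equation}
This problem satisfies \ref{A1} and $\mathbf{(PD)}$.

Define a directed graph on $\mathbb V=\mathbb G\times\mathbb D$. It has \emph{switching edges} $(g,\ell)\to(g,j)$ for $j\ne\ell$, and \emph{noise edges} $(g,\ell)\to(\tau_{\ell,i}g,\ell)$ for $i>c$. Every vertex has exactly $M$ successors, all different from itself. For $a=(g,\ell)$, let $[a]=\{g\}\times\mathbb D$ be its \emph{block}, and put $a^-=\{a\}\cup\{b:b\to a\}$.

For $\varphi\in\mathbb R^{\mathbb V}$, let $\Psi(\varphi)$ be given by $\Phi_\ell=\Pi_\ell=\diag(\varphi_{(g,\ell)})_{g\in\mathbb G}$. If $\varphi$ is positive, minimization in \eqref{eq:H} gives $\mathcal R(\Psi(\varphi))=\Psi(F(\varphi))$, where
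\begin{equation}\label{eq:scalar}
F_b(\varphi)=\sum_{a\in\mathbb V}\mathsf L_{ba}\varphi_a+\chi(\varphi_b),\qquad
\chi(s)=-s^2+\sum_{i=1}^c\Bigl(\frac1i-\frac1{s+i}\Bigr).
\end{equation}
For $b\ne a$, the entry $\mathsf L_{ba}$ is positive if $b\to a$ and zero otherwise.

The first lemma turns an embedding into a configuration of subspaces. For target regimes $k\ne h$, write $k\to h$ if $\mu^{kh}>0$.

\begin{Lemma}\label{lem:conf}
Suppose that \eqref{eq:hard} embeds into a target with $N'$ Brownian motions and $d'$ regimes. Then $q\ge0$, and there are subspaces $U^k_a\subset\mathbb R^{n'}$, for $1\le k\le d'$ and $a\in\mathbb V$, not all zero, with the following properties. Write $U^k_{\Omega}=\sum_{a\in\Omega}U^k_a$ for $\Omega\subset\mathbb V$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For each $k$, the sum $\sum_{a\in\mathbb V}U^k_a$ is direct.
\item For all $k$ and $a$, the space $U^k_a+\sum_{h:k\to h}U^h_a$ is contained in $U^k_{a^-}$ and has codimension at most $q\dim U^k_a$ there.
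\end{enumerate}
\end{Lemma}
\begin{proof}
See \ref{app:conf}.
\end{proof}

The second lemma shows that such a configuration needs many regimes.

\begin{Lemma}\label{lem:count}
Let $q\ge0$, and let subspaces as in Lemma~\ref{lem:conf} be given. Then $q+d'-1\ge M$. If also $d'\le p$ and $q<N_0$, then $q\ge1$ and
\begin{equation}\label{eq:lower}
q(d'-1)\ge M(M-q)-d(d-2)^+ .
\end{equation}
\end{Lemma}
\begin{proof}
See \ref{app:count}.
\end{proof}

Together the two lemmas give the lower bound.

\begin{Theorem}\label{th:lower}
Suppose that problem \eqref{eq:hard} embeds into a Problem CMF with $N'$ Brownian motions and $d'\le p$ regimes. Then $N'+d'\ge N+d$. If $N'<N$, then $N'>c$ and \eqref{eq:lower} holds.
\end{Theorem}
\begin{proof}
Apply Lemmas~\ref{lem:conf} and~\ref{lem:count}. The inequality $q+d'-1\ge M$ is $N'+d'\ge N+d$, and $q<N_0$ is $N'<N$.
\end{proof}

\begin{Remark}
Only points with $\Pi=\Phi$ are used in the proof. Hence Theorem~\ref{th:lower} also applies to embeddings of the equations for $\Phi$ alone. Taking $d'=1$ shows that the count $N+d-1$ in \cite[Appendix B]{GWW} cannot be lowered in general.
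\end{Remark}

For given $N,c,\Lambda$ and $N'$, let $d^*$ be the least integer such that every source satisfying \ref{A1} embeds into a target with $N'$ Brownian motions and at most $d^*$ regimes. Put $d^*=\infty$ if there is no such integer.

\begin{Theorem}\label{th:main}
Let $\Lambda$ have positive transition rates, and let $N'<N$. If $N'\le c$, then $d^*=\infty$. If $N'>c$, then
\[
1+\Bigl\lceil\frac{M(M-q)-d(d-2)^+}{q}\Bigr\rceil\ \le\ d^*\ \le\ 1+\Bigl\lceil\frac{M(M-q)}{q}\Bigr\rceil .
\]
The two bounds coincide for $d\le2$.
\end{Theorem}
\begin{proof}
Theorem~\ref{th:upper} gives the upper bound. If $d^*$ is finite, Theorem~\ref{th:lower} with $p=d^*$ gives $N'>c$ and the lower bound.
\end{proof}

\section{Examples}\label{sec:ex}

The first example writes out the smallest instance of the construction. The second lists some exact values of $d^*$.

\medskip
\noindent\textbf{Example 1.} Consider
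\[
\mathrm dX=(AX+Bu)\,\mathrm dt+C^1X\,\mathrm dW^1+C^2X\,\mathrm dW^2
\]
with running cost $f$. We describe the part of the target that carries $\Phi$. It has one Brownian motion $W'$ and three regimes, with all transition rates equal to one. Its state is $(y_1,y_2,z_1,z_2)\in\mathbb R^{4n}$, and we put $y_3=0$. In regime $k$, let $h<j$ be the other two regimes and set
\[
\xi=y_h-y_k,\qquad \eta=y_j-y_k,\qquad \zeta_i=z_i+C^iy_k\quad(i=1,2).
\]
The state is continuous. Between switches it evolves according to
\[
\begin{aligned}
\mathrm d\xi&=\bigl(A\xi+Bv_1-\tfrac12\xi+\eta\bigr)\mathrm dt+C^1\zeta_1\,\mathrm dW',\\
\mathrm d\eta&=\bigl(A\eta+Bv_2-\tfrac12\eta+\xi\bigr)\mathrm dt+C^2\zeta_1\,\mathrm dW',\\
\mathrm d\zeta_i&=\bigl(A\zeta_i+Bv_{2+i}-C^i(\xi+\eta)\bigr)\mathrm dt+C^i\zeta_2\,\mathrm dW'\qquad(i=1,2).
\end{aligned}
\]
The running cost is $f(\xi,v_1)+f(\eta,v_2)+f(\zeta_1,v_3)+f(\zeta_2,v_4)$. If $\Phi$ solves the original Riccati equation, then the forms
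\[
|\xi|^2_\Phi+|\eta|^2_\Phi+|\zeta_1|^2_\Phi+|\zeta_2|^2_\Phi
\]
solve the three coupled equations. By Theorem~\ref{th:lower}, there are coefficients for which one Brownian motion and two regimes fail in every state dimension.

\medskip
\noindent\textbf{Example 2.} Let $c=0$ and $N\ge2$. For a source without switching, removing one Brownian motion takes three regimes. For even $N$, removing half of them takes $N+1$ regimes. Removing all but one takes $N^2-N+1$ regimes. For a source with two regimes, removing all but one takes $N^2+N+1$ regimes.

Now let $c=d=1$ and $N\ge3$, so that the control weights may be negative. Then $d^*=N^2-3N+3$ for $N'=2$, while $d^*=\infty$ for $N'=1$.

\section{Concluding remarks}\label{sec:con}

Under affine embeddings, the exchange between Brownian motions and regimes is asymmetric. Dimension expansion pays one Brownian motion for each regime removed. The reverse exchange costs about $M(M-q)/q$ regimes when $d$ is fixed, and it fails in general for noises that the control enters.

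Three questions are left open. For $d\ge3$, we have not determined $d^*$ exactly, and the gap in Theorem~\ref{th:main} is substantial when $d$ is large compared with $N_0$. The source \eqref{eq:hard} has dimension $(p+1)(N_0d)^{p+1}$ when $N_0\ge1$, and we do not know how small a hard source can be. Finally, our lower bound says nothing about nonlinear or approximate reductions.

\appendix

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\begin{proof}
\textit{Step 1: Merge the source regimes.}

This step is the dimension expansion of \cite[Appendix B]{GWW}. Put $P=\diag(\Phi_1,\dots,\Phi_d)$. For $x=(x_\ell)\in\mathbb R^{nd}$ and $u=(u_\ell)\in\mathbb R^{md}$, define $\mathcal H(x,u)=\sum_\ell\mathcal H_\ell(x_\ell,u_\ell;\Psi)$ and $f(x,u)=\sum_\ell f_\ell(x_\ell,u_\ell)$. Then
\begin{equation}\label{eq:merged}
\mathcal H(x,u)=2\langle x,\mathcal Ax+\mathcal Bu\rangle_P+\sum_{i=1}^c|\mathcal C^ix+\mathcal D^iu|_P^2+\sum_{i=1}^M|\Gamma^ix|_P^2+f(x,u).
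\end{equation}
Here $\mathcal A=\diag(A_\ell+\frac12\lambda^{\ell\ell}I)$, and $\mathcal B,\mathcal C^i,\mathcal D^i$ are block diagonal with blocks $B_\ell,C^i_\ell,D^i_\ell$. The matrices $\Gamma^1,\dots,\Gamma^M$ consist of the $N_0$ matrices $\diag(C^i_\ell)$ with $i>c$ and of $d-1$ weighted shifts. The $j$th shift places $\sqrt{\lambda^{\ell,\ell+j}}\,x_\ell$ in block $\ell+j$, with indices modulo $d$.

\textit{Step 2: Choose the target chain and coordinates.}

Since $1\le q<N_0\le M$, condition \eqref{eq:cond} gives $d'-1>M-q\ge d$. Choose a surjection $\pi:\{1,\dots,d'\}\to\mathbb D$. For $k\ne h$, set
\[
\mu^{kh}=\begin{cases}\lambda^{\pi(k)\pi(h)}/|\pi^{-1}(\pi(h))|,&\pi(k)\ne\pi(h),\\ 1,&\pi(k)=\pi(h),\end{cases}
\]
and put $\mu^{kk}=-\sum_{h\ne k}\mu^{kh}$. All transition rates are positive, and
\begin{equation}\label{eq:lump}
\sum_h\mu^{kh}\Pi_{\pi(h)}=\sum_j\lambda^{\pi(k)j}\Pi_j .
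\end{equation}

Let $r=M+d'-1$. The target state is $Y=(y_1,\dots,y_{d'-1},z_1,\dots,z_M)\in(\mathbb R^{nd})^r$, and its control is $v=(v_1,\dots,v_r)\in(\mathbb R^{md})^r$. Put $y_{d'}=0$. For regime $k$, define
\[
\xi^k_h=\sqrt{\mu^{kh}}\,(y_h-y_k)\quad(h\ne k),\qquad \zeta^k_i=z_i+\Gamma^iy_k\quad(1\le i\le M).
\]
List these $r$ vectors as $T_kY=(x^k_1,\dots,x^k_r)$. The matrix $T_k$ is invertible, because the $\xi^k_h$ and the relation $y_{d'}=0$ determine all the $y_h$, after which the $\zeta^k_i$ determine the $z_i$. Define $\Phi'_k$ by
\[
|Y|^2_{\Phi'_k}=\sum_{s=1}^r|x^k_s|_P^2 .
\]

We compute the coupling term $\sum_{h\ne k}\mu^{kh}\bigl(|Y|^2_{\Phi'_h}-|Y|^2_{\Phi'_k}\bigr)$. Every $\xi^h_j$ is a linear combination of the vectors $\xi^k_{h'}$ with scalar coefficients. Hence the $\xi$-coordinates contribute a fixed linear combination of the products $\langle\xi^k_{h},\xi^k_{h'}\rangle_P$. Since $\zeta^h_i=\zeta^k_i+\Gamma^i\xi^k_h/\sqrt{\mu^{kh}}$, we also have
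\[
\mu^{kh}\bigl(|\zeta^h_i|_P^2-|\zeta^k_i|_P^2\bigr)=|\Gamma^i\xi^k_h|_P^2+2\sqrt{\mu^{kh}}\,\langle\zeta^k_i,\Gamma^i\xi^k_h\rangle_P .
\]
Consequently, there are matrices $F^k_s$, independent of $P$, such that
\begin{equation}\label{eq:coupling}
\sum_h\mu^{kh}|Y|^2_{\Phi'_h}=\sum_{h\ne k}\sum_{i=1}^M|\Gamma^i\xi^k_h|_P^2+2\sum_{s=1}^r\langle x^k_s,F^k_sY\rangle_P .
\end{equation}

\textit{Step 3: Define the coefficients that carry $\Phi$.}

Since $T_k$ is invertible, we may prescribe the coefficients in the coordinates $T_k$.
\begin{itemize}
\item The $s$th component of $T_k(A'_kY+B'_kv)$ is $\mathcal Ax^k_s+\mathcal Bv_s-F^k_sY$.
\item For $i\le c$, the $s$th component of $T_k(C'^{\,i}_kY+D'^{\,i}_kv)$ is $\mathcal C^ix^k_s+\mathcal D^iv_s$.
\item For $c<i\le N'$, put $D'^{\,i}_k=0$. The vectors $T_kC'^{\,i}_kY$ have $qr$ components in total, and $qr\ge M^2$ by \eqref{eq:cond}. Let $M^2$ of these components be the vectors $\Gamma^j\zeta^k_{j'}$, $1\le j,j'\le M$, and let the others be zero.
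\item The running cost is $f'_k(Y,v)=\sum_sf(x^k_s,v_s)$.
\end{itemize}
The drift cancels the last sum in \eqref{eq:coupling}. The first sum in \eqref{eq:coupling} supplies the terms $|\Gamma^ix^k_s|^2_P$ for the $\xi$-coordinates. The last $q$ Brownian motions supply them for the $\zeta$-coordinates. Comparison with \eqref{eq:merged} gives
\begin{equation}\label{eq:Hsum}
\mathcal H'_k(Y,v;\Psi')=\sum_{s=1}^r\mathcal H(x^k_s,v_s).
\end{equation}

\textit{Step 4: Define the coefficients that carry $\Pi$.}

Let $Y^\circ$ be the first $n$ coordinates of $Y$, and let $v^\circ$ be the first $m$ coordinates of $v$. For regime $k$, write $\ell=\pi(k)$ and define
\[
\begin{gathered}
|Y|^2_{\Pi'_k}=|Y^\circ|^2_{\Pi_\ell},\qquad
\widetilde A'_kY+\widetilde B'_kv=(\widetilde A_\ell Y^\circ+\widetilde B_\ell v^\circ,0),\\
\widetilde f'_k(Y,v)=\widetilde f_\ell(Y^\circ,v^\circ)+|v|^2-|v^\circ|^2 .
\end{gathered}
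\]
The vectors $T_k(\widetilde C'^{\,i}_kY+\widetilde D'^{\,i}_kv)$, $i\le N'$, have $N'r\ge c+M^2\ge N$ components in total, each in $\mathbb R^{nd}$. Select $N$ of them. Let the $j$th selected component equal $\widetilde C^j_\ell Y^\circ+\widetilde D^j_\ell v^\circ$ in block $\ell$ and zero in the other blocks. Let the remaining components be zero. By \eqref{eq:lump},
\begin{equation}\label{eq:Htilde}
\widetilde{\mathcal H}'_k(Y,v;\Psi')=\widetilde{\mathcal H}_\ell(Y^\circ,v^\circ;\Psi)+|v|^2-|v^\circ|^2 .
\end{equation}

\textit{Step 5: Verify the assertions.}

The map $\iota:\Psi\mapsto\Psi'=(\Phi'_k,\Pi'_k)_k$ is linear and injective. By \eqref{eq:Hsum} and \eqref{eq:Htilde}, $\iota(\Psi)\in\mathcal O'$ if and only if $\Psi\in\mathcal O$. Minimizing these identities over $v$ gives $\mathcal R'\circ\iota=\iota\circ\mathcal R$ on all of $\mathcal O$. Thus $\iota$ is an embedding. Take $\iota(G,\widetilde G)$ as the terminal weights of the target. Then $\mathbf{(PD)}$ is clearly inherited.

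The fields $\mathcal R$ and $\mathcal R'$ are locally Lipschitz on the open sets $\mathcal O$ and $\mathcal O'$. Hence $\iota$ maps the maximal solution of the source onto a part of the maximal solution of the target. Suppose the latter is defined at the endpoint of the former. Its value there lies in $\mathcal O'$ and in the closed range of $\iota$, hence in $\iota(\mathcal O)$. The source solution would then extend, a contradiction. The two intervals of existence therefore coincide, which proves the equivalence of strong solvability. Finally, if $Y^\circ=x$ and $\pi(k)=\ell_0$, then $|Y|^2_{\Pi'_k(0)}=|x|^2_{\Pi_{\ell_0}(0)}$, so the optimal costs agree.
\end{proof}

\section{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

\begin{proof}
\textit{Step 1: Show that the coefficients of the embedding are positive semidefinite.}

The components $\Phi'_k$ and $\Pi'_k$ of $\iota_t(\Psi(\varphi))$ are affine in $\varphi$. Let $E^k_a(t)$ and $\widetilde E^k_a(t)$ be the respective coefficients of $\varphi_a$. By \eqref{eq:emb} and \eqref{eq:scalar}, for almost every $t$, all positive $\varphi$ and all $y$,
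\begin{equation}\label{eq:id}
|y|^2_{\partial_t\Phi'_k}+\min_v\mathcal H'_k\bigl(y,v;\iota_t(\Psi(\varphi))\bigr)=\sum_b\Bigl(\sum_a\mathsf L_{ba}\varphi_a+\chi(\varphi_b)\Bigr)|y|^2_{E^k_b}.
\end{equation}
The left side is a minimum of affine functions of $\varphi$, so it is concave. Since $\chi$ is strictly concave, $E^k_a(t)\ge0$. By continuity this holds for every $t$. The corresponding identity for $\Pi'_k$ gives $\widetilde E^k_a(t)\ge0$.

Fix $t\in(0,T)$ at which \eqref{eq:emb} holds. If $E^k_a(t)y=0$, then the nonnegative function $|y|^2_{E^k_a(\cdot)}$ vanishes at $t$, and therefore
\begin{equation}\label{eq:dot}
y^\top\dot E^k_a(t)y=0 .
\end{equation}
The same is true for $\widetilde E^k_a$.

We may assume that some $E^k_a(t)$ is nonzero. Otherwise, some $\widetilde E^k_a(t)$ is nonzero by injectivity, and $\Phi'$ does not depend on $\varphi$ at time $t$. The noise terms of $\widetilde{\mathcal H}'_k$ can then be absorbed into its running cost. The identity for $\Pi'_k$ takes the form \eqref{eq:id} with zero noise matrices, and we use $\widetilde E^k_a$ in place of $E^k_a$ below.

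Let $U^k_a$ be the range of $E^k_a(t)$. From now on, fix $k$ and write $E_a=E^k_a(t)$.

\textit{Step 2: Expand \eqref{eq:id} at $\varphi=\mathbf 1$.}

At $\varphi=\mathbf 1$, the form $\mathcal H'_k$ is strictly convex in $v$. After replacing $v$ by $\Theta y+\Xi v$ for suitable $\Theta$ and invertible $\Xi$, it becomes the sum of $|v|^2$ and a form in $y$. Let $A,B,C^i,D^i$ now denote the target coefficients after this substitution. Define maps $\mathbf C_a$ and $\mathbf D_a$ with values in $(U^k_a)^{N'}$ by
\[
\mathbf C_ay=(E_a^{1/2}C^iy)_{i\le N'},\qquad \mathbf D_av=(E_a^{1/2}D^iv)_{i\le N'} .
\]
Put
\[
\begin{gathered}
K_a=\dot E_a+E_aA+A^\top E_a+\mathbf C_a^\top\mathbf C_a+\sum_h\mu^{kh}E^h_a,\\
L_a=E_aB+\mathbf C_a^\top\mathbf D_a,\qquad \Sigma_a=\mathbf D_a^\top\mathbf D_a .
\end{gathered}
\]
Write $L(\psi)=\sum_a\psi_aL_a$ and $\Sigma(\psi)=\sum_a\psi_a\Sigma_a$. At $\varphi=\mathbf 1+\psi$, the matrix of the left side of \eqref{eq:id} equals a constant plus
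\[
\sum_a\psi_aK_a-L(\psi)\bigl(I+\Sigma(\psi)\bigr)^{-1}L(\psi)^\top .
\]
Comparing the terms of first order in $\psi$, and then the remainders, gives
\begin{align}
K_a&=\sum_b\mathsf L_{ba}E_b+\chi'(1)E_a,\label{eq:first}\\
L(\psi)\bigl(I+\Sigma(\psi)\bigr)^{-1}L(\psi)^\top&=\sum_a\psi_a^2\,\omega(\psi_a)E_a,\label{eq:rest}
\end{align}
where
\[
\omega(s)=1+\sum_{i=1}^c\frac1{(1+i)^2(1+i+s)} .
\]

\textit{Step 3: Prove \textup{(a)}.}

Let $\mathsf P$ be the orthogonal projection onto $\bigcap_a\ker\mathbf D_a$. If all $\psi_a>0$, then $(I+s\Sigma(\psi))^{-1}\to\mathsf P$ as $s\to\infty$. Also, $L_a\mathsf P=E_aB\mathsf P$. Replace $\psi$ by $s\psi$ in \eqref{eq:rest}, divide by $s^2$ and let $s\to\infty$. With $Z=B\mathsf PB^\top$, we obtain
\[
\sum_{a,b}\psi_a\psi_bE_aZE_b=\sum_a\psi_a^2E_a .
\]
Hence $E_aZE_a=E_a$, and $E_aZE_b+E_bZE_a=0$ for $a\ne b$. The matrices $J_a=E_aZ$ are therefore idempotents with ranges $U^k_a$, and $J_aJ_b+J_bJ_a=0$. Multiplying this relation by $J_a$ on the left and on the right shows that $J_aJ_b=-J_aJ_bJ_a=J_bJ_a$. Thus $J_aJ_b=0$ for $a\ne b$, and the sum of the ranges is direct.

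\textit{Step 4: Prove \textup{(b)}.}

Take $\psi$ in \eqref{eq:rest} with a single nonzero entry $\psi_a=s$. This gives
\begin{equation}\label{eq:poles}
L_a(I+s\Sigma_a)^{-1}L_a^\top=\omega(s)E_a,
\end{equation}
an identity of rational functions of $s$. At each of the $c$ points $s=-(1+i)$, the residue of the right side has rank $\dim U^k_a$. By the spectral decomposition of $\Sigma_a$, the residue of the left side has rank at most the multiplicity of the eigenvalue $1/(1+i)$. Therefore
\[
c\dim U^k_a\le\rank\Sigma_a=\rank\mathbf D_a\le N'\dim U^k_a .
\]
Since some $U^k_a$ is nonzero, $q\ge0$.

Let $y\in\ker E_a$. Setting $s=0$ in \eqref{eq:poles} gives $L_a^\top y=0$, that is, $\mathbf D_a^\top\mathbf C_ay=0$. So $\mathbf C_a$ maps $\ker E_a$ into the orthogonal complement of the range of $\mathbf D_a$ in $(U^k_a)^{N'}$. This complement has dimension at most $q\dim U^k_a$. Moreover, \eqref{eq:first} and \eqref{eq:dot} give
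\[
|\mathbf C_ay|^2+\sum_{h:k\to h}\mu^{kh}|y|^2_{E^h_a}=\sum_{b:b\to a}\mathsf L_{ba}|y|^2_{E_b},\qquad y\in\ker E_a .
\]
All terms are nonnegative. Comparing the zero sets of the two sides, we find
\[
(U^k_{a^-})^\perp=\Bigl(U^k_a+\sum_{h:k\to h}U^h_a\Bigr)^\perp\cap\ker\mathbf C_a .
\]
The first space on the right lies in $\ker E_a$. Intersecting it with $\ker\mathbf C_a$ thus lowers its dimension by at most $q\dim U^k_a$. Taking orthogonal complements proves (b).
\end{proof}

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

\begin{proof}
\textit{Step 1: Restrict to one communicating class.}

Put $\varrho_k=\dim U^k_{\mathbb V}=\sum_a\dim U^k_a$. By (b), $\varrho_h\le\varrho_k$ whenever $k\to h$. In the transition graph restricted to $\{k:\varrho_k>0\}$, choose a strongly connected component $\mathcal K$ with no outgoing edge. Then $\varrho_k$ has a common value $\varrho>0$ on $\mathcal K$. Every transition out of $\mathcal K$ leads to a regime whose subspaces all vanish. Let $\kappa=|\mathcal K|\le d'$.

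Each vertex belongs to exactly $M+1$ of the sets $a^-$. By (a),
\begin{equation}\label{eq:total}
\sum_a\dim U^k_{a^-}=(M+1)\varrho,\qquad \sum_a\dim U^k_{[a]}=d\varrho\qquad(k\in\mathcal K).
\end{equation}
Summing (b) over $a$ gives $(M+1)\varrho\le\kappa\varrho+q\varrho$. This proves $q+d'-1\ge M$. For the rest of the proof, assume that $d'\le p$ and $q<N_0$.

\textit{Step 2: Bound the growth of the pooled subspaces from above.}

Put $S_a=\sum_{h\in\mathcal K}U^h_a$ and $S_\Omega=\sum_{a\in\Omega}S_a$. Define
\[
\begin{gathered}
\Delta=\sum_a(\dim S_{a^-}-\dim S_a),\qquad
\Delta_0=\sum_a(\dim S_{[a]}-\dim S_a),\\
\gamma_h=\sum_a\dim\bigl((U^h_{[a]}+S_a)/S_a\bigr).
\end{gathered}
\]
Choose $k\in\mathcal K$ with $\gamma_k$ maximal, and write $\gamma=\gamma_k$. By (b),
\begin{equation}\label{eq:def}
\dim\bigl((U^h_{a^-}+S_a)/S_a\bigr)\le q\dim U^h_a\qquad(h\in\mathcal K).
\end{equation}
Since $S_{a^-}=\sum_{h\in\mathcal K}U^h_{a^-}$ and $S_{[a]}=\sum_{h\in\mathcal K}U^h_{[a]}$, it follows that
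\begin{equation}\label{eq:up}
\Delta\le q\kappa\varrho,\qquad \Delta_0\le\kappa\gamma .
\end{equation}

\textit{Step 3: Pass from subspaces to sets of vertices.}

Choose a basis of each $U^k_a$. By (a), their union $\mathfrak B$ is a basis of $U^k_{\mathbb V}$ and has $\varrho$ elements. If $e\in\mathfrak B$ was chosen in $U^k_a$, call $o(e)=a$ its \emph{origin}.

Every regime of $\mathcal K$ is reached from $k$ in at most $\kappa-1$ transitions. By repeated use of the inclusion in (b), $S_a$ lies in the span of those $e$ whose origin reaches $a$ along at most $\kappa-1\le p-1$ edges.

Identify blocks with elements of $\mathbb G$. If a word of length at most $p$ sends $[o(e)]$ to $[a]$, call its length the \emph{depth} of $e$ at $a$. This is well defined by \eqref{eq:free}. At each $a$, order the basis vectors that have a depth by increasing depth, breaking ties by one fixed order on $\mathfrak B$. The \emph{leading element} of a nonzero combination of these vectors is the largest one that occurs in it. By Gaussian elimination, a subspace of dimension $j$ has exactly $j$ distinct leading elements.

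Let $I_a$ be the set of leading elements of $S_a$ in the order at $a$. If $b\in a^-$, then every basis vector occurring in $S_b$ has depth at most $p-1$ at $b$. On passing from $b$ to $a$, these depths either all stay the same or all increase by one. Hence $I_b$ is also the set of leading elements of $S_b$ in the order at $a$. Consequently,
\[
\dim S_{a^-}\ge\Bigl|\bigcup_{b\in a^-}I_b\Bigr|,\qquad
\dim S_{[a]}\ge\Bigl|\bigcup_{b\in[a]}I_b\Bigr|,\qquad \dim S_a=|I_a| .
\]
For $e\in\mathfrak B$, put $\Omega_e=\{a:e\in I_a\}$. This set contains $o(e)$, because $e\in S_{o(e)}$. Let $\partial\Omega_e$ be the set of vertices outside $\Omega_e$ that receive an edge from $\Omega_e$. Define $\partial_0\Omega_e$ in the same way, using switching edges only. Counting pairs $(e,a)$ gives
\begin{equation}\label{eq:sets}
\Delta\ge\sum_e|\partial\Omega_e|,\qquad \Delta_0\ge\sum_e|\partial_0\Omega_e| .
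\end{equation}

Let $s_0(e)=|\Omega_e\cap[o(e)]|$, and let $s_1(e)$ be the number of noise edges from $o(e)$ that end in $\Omega_e$. A nonzero vector of $S_a$ has a leading element of depth zero exactly when it lies in $U^k_{[a]}$. By \eqref{eq:total},
\begin{equation}\label{eq:s0}
\sum_es_0(e)=\sum_a\dim(S_a\cap U^k_{[a]})=d\varrho-\gamma .
\end{equation}
The leading element of a nonzero vector in $S_a\cap U^k_{a^-}$ has its origin in $a^-$. By \eqref{eq:total} and \eqref{eq:def},
\[
\sum_e\bigl(s_0(e)+s_1(e)\bigr)\ge\sum_a\dim(S_a\cap U^k_{a^-})\ge(M+1-q)\varrho .
\]
Subtracting \eqref{eq:s0}, we get
\begin{equation}\label{eq:s1}
\sum_es_1(e)\ge(N_0-q)\varrho+\gamma .
\end{equation}

\textit{Step 4: Bound the boundary of each set from below.}

Fix $e$. Suppose that $\Omega_e$ has $s$ vertices and meets $\beta$ blocks. Then $|\partial_0\Omega_e|=d\beta-s$. Each of these blocks is obtained from $[o(e)]$ by a word of length at most $p-1$. By \eqref{eq:free}, the $N_0s$ noise edges that start in $\Omega_e$ end in pairwise distinct blocks, none of which is $[o(e)]$. At most $\beta-1$ of these blocks meet $\Omega_e$. Hence
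\[
|\partial\Omega_e|\ge(d\beta-s)+(N_0s-\beta+1).
\]
We also have $\beta\ge1+s_1(e)$ and $s\ge s_0(e)+s_1(e)$. For $1/N_0\le\alpha\le1$, it follows that
\begin{equation}\label{eq:iso}
\begin{aligned}
\alpha|\partial\Omega_e|+(1-\alpha)|\partial_0\Omega_e|
&\ge(d-\alpha)\beta+(\alpha N_0-1)s+\alpha\\
&\ge d+\bigl(d-1+\alpha(N_0-1)\bigr)s_1(e)+(\alpha N_0-1)s_0(e).
\end{aligned}
\end{equation}

\textit{Step 5: Compare the two bounds.}

Sum \eqref{eq:iso} over $e$ and use \eqref{eq:up}--\eqref{eq:s1}. This gives
\[
\alpha q\kappa\varrho+(1-\alpha)\kappa\gamma\ \ge\ \alpha N_0d\varrho+\bigl(d-1+\alpha(N_0-1)\bigr)(N_0-q)\varrho+(d-\alpha)\gamma .
\]
If $(1-\alpha)\kappa\le d-\alpha$, the terms with $\gamma$ can be dropped, and
\begin{equation}\label{eq:final}
q\kappa\ge N_0d+(N_0-q)\Bigl(N_0-1+\frac{d-1}{\alpha}\Bigr).
\end{equation}
The value $\alpha=1$ is always allowed. The right side is then positive, so $q\ge1$, and \eqref{eq:final} rearranges to
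\begin{equation}\label{eq:weak}
q(\kappa-1)\ge M(M-q)-(d-1)^2 .
\end{equation}
Since $\kappa\le d'$, this proves \eqref{eq:lower} for $d=1$.

Now let $d\ge2$. We have $N_0>q\ge1$, so every $\alpha<1$ sufficiently close to $1$ is allowed. The right side of \eqref{eq:final} is strictly decreasing in $\alpha$, and therefore \eqref{eq:weak} is strict. Both of its sides are integers, and $(d-1)^2-1=d(d-2)$. This proves \eqref{eq:lower}.
\end{proof}

\end{document}
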